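# Spurious lead-lag between two independent fractional Brownian motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Chiba's lead-lag estimator when the two observed fractional Brownian motions (fBMs) are independent, so that there is no lag to find. The Hurst parameters $H_1,H_2$ exceed $1/2$, and the sampling is equidistant or Poisson with frequency $n$. If $H_1+H_2<3/2$, the estimator is asymptotically uniform. If $H_1+H_2>3/2$, it converges almost surely to a random lag that does not depend on the sampling scheme. The rate is $n^{-1+\epsilon}$, the same as Chiba's rate for a genuine lag. If $H_1+H_2=3/2$, the estimator is asymptotically a draw from a critical multiplicative chaos measure built from the two paths.

## 1. Introduction

A lead-lag effect is present when one price tends to repeat the moves of another after a delay. Hoffmann, Rosenbaum and Yoshida (2013) estimated the delay between two semimartingales by maximizing a shifted Hayashi–Yoshida covariation. Chiba (2019) normalized this contrast and applied it to processes driven by fBMs. We first recall his estimator.

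**Notation 1.1.** Let $T>0$ be the horizon and $\Theta=(-\delta,\delta)$ the set of admissible lags. We choose the unit of time so that $T+\delta=1$. The observation times of $X^l$, $l=1,2$, cut $(0,1]$ into a family $\mathcal I^{l,n}$ of left-open intervals. We write $\overline I$ for the right endpoint of $I$ and $X(I)$ for the increment over $I$. Put $Q^l_n(u)=\sum_{I\in\mathcal I^{l,n},\,\overline I\le u}X^l(I)^2$.

**Definition 1.2.** Let
$$R_n(x)=\sum_{I\in\mathcal I^{1,n},\,J\in\mathcal I^{2,n}}X^1(I)X^2(J)\,\mathbf 1_{I\cap(J-x)\ne\emptyset},$$
where the sum is restricted to $\overline I\le T$ if $x\ge0$ and to $\overline J\le T$ if $x<0$. Let $D_n^+=(Q_n^1(T)Q_n^2(1))^{1/2}$ and $D_n^-=(Q_n^1(1)Q_n^2(T))^{1/2}$. The contrast is $\mathcal U_n(x)=R_n(x)/D_n^+$ for $x\ge0$ and $\mathcal U_n(x)=R_n(x)/D_n^-$ for $x<0$. The estimator $\hat\theta_n$ is a measurable maximizer of $|\mathcal U_n|$ over a finite grid $\mathcal G^n\subset\Theta$.

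Suppose that the driving fBMs have lag $\theta$ and correlation parameter $\rho\neq0$. For equidistant or Poisson sampling and suitable grids, Chiba proved that $n^{1-\epsilon}(\hat\theta_n-\theta)\to0$ in probability.

The estimator also returns a value when $\rho=0$. One might expect this value to wander as the sampling changes, so that a stable estimate would be evidence of a real lag. Is that so? We answer this for all $H_1,H_2\in(1/2,1)$. When $H_1+H_2>3/2$ the answer is no: the conclusion of Chiba's theorem remains true for independent processes, with a random $\theta$.

This is a lead-lag counterpart of the nonsense correlation of Yule (1926). The threshold $3/2$ is familiar at a fixed lag. It separates central from non-central limits for quadratic statistics (Taqqu, 1975; Horváth and Kokoszka, 2008), and it appears in spurious regression (Tsay and Chung, 2000). Wu, Huang and Zheng (2010) treat long-memory sample covariances at large lags. Maxima over many lags are treated by Xiao and Wu (2014) for short-memory series and by Koike (2019) for the Brownian lead-lag contrast. To our knowledge, the maximizing lag has not been studied for independent long-memory processes.

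Section 2 collects tools and Section 3 fixes the model. We state the main theorem in Section 4, prove it in Section 5, and give examples in Section 6.

## 2. Preliminaries

The letters $c,C$ denote positive constants that may change from line to line.

### 2.1. Bilinear integrals

Let $B^1,B^2$ be independent two-sided fBMs with $H_l\in(1/2,1)$. Set
$$h=H_1+H_2-\tfrac32,\qquad d_l=H_l-\tfrac12,\qquad a_l=H_l(2H_l-1),\qquad\gamma_l(u)=a_l|u|^{2H_l-2}.$$
For finite signed measures on $\mathbb R^2$, identified with their densities when these exist, put
$$\langle m,m'\rangle=\iint\gamma_1(s-s')\gamma_2(t-t')\,m(ds,dt)\,m'(ds',dt'),\qquad\|m\|^2=\langle m,m\rangle.$$
If $\langle|m|,|m|\rangle<\infty$, then $\mathbb I(m)=\int\dot B^1_s\dot B^2_t\,m(ds,dt)$ is defined by mollification. It lies in the second Wiener chaos and has variance $\|m\|^2$.

Write $\dot B^l=c_l|\nabla|^{-d_l}W^l$ with independent white noises $W^l$. Let $\mathcal K_m$ be the operator on $L^2(\mathbb R)$ with kernel $m$, and let $\|\cdot\|_p$ be the Schatten norms. Then
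$$\mathbb I(m)=(W^1,A(m)W^2),\qquad A(m)=c_1c_2|\nabla|^{-d_1}\mathcal K_m|\nabla|^{-d_2},\qquad\|A(m)\|_2=\|m\|.$$
Given $W^1$, these integrals are jointly Gaussian with covariance $\langle m,m'\rangle+\mathcal E(m,m')$. Here $\mathcal E(m,m')$ is the centered quadratic form of $W^1$ with operator $A(m)A(m')^*$. It is defined whenever that operator is Hilbert–Schmidt, and hypercontractivity gives
$$\|\mathcal E(m,m')\|_{L^p(\mathbb P)}\le C_p\|A(m)A(m')^*\|_2.\tag{2.1}$$

**Lemma 2.1.** (a) If $m$ is supported in a fixed bounded set, then $\|A(m)\|_\infty\le C\|\mathcal K_m\|_\infty$.

(b) Let $h=0$. There are $\vartheta\in(0,1)$ and Hurst parameters $H_l'\in(1/2,1)$ with $H_1'+H_2'>3/2$ whose norm $\|\cdot\|'$ satisfies $\|A(m)\|_4\le C\|\mathcal K_m\|_\infty^{1-\vartheta}(\|m\|')^{\vartheta}$.

*Proof.* Part (a) holds because $|\nabla|^{-d}\mathbf 1_I$ is bounded for $0<d<1/2$ and bounded $I$. For (b), take $2(d_1\vee d_2)<\vartheta<1$ and $H'_l=1/2+d_l/\vartheta$. Apply the three-lines theorem, with frequency cutoffs, to $|\nabla|^{-zd_1/\vartheta}\mathcal K_m|\nabla|^{-zd_2/\vartheta}$. At $z=\vartheta$ this bounds the Schatten norm of order $2/\vartheta<4$. ∎

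### 2.2. Comparison inequalities

The next lemma is a variant of a standard use of Slepian's inequality; compare Section 3 of Ding, Roy and Zeitouni (2017).

**Lemma 2.2.** Fix $\alpha\in(0,1]$ and a bounded interval $I$. Let $Y,Y'$ be centered Gaussian vectors indexed by a finite set $S\subset\{1,\dots,4\}\times I$. Suppose that $\operatorname{Cov}Y-\operatorname{Cov}Y'=\Delta=\Delta_1+\Delta_2$, with symmetric summands such that

- $|\Delta_1|\le\epsilon$, and $|\Delta_1(a,b)-\Delta_1(a,a)|\le\epsilon|x-y|^\alpha$ whenever $a=(i,x)$ and $b=(i,y)$;
- $|\Delta_2|\le\epsilon':=\epsilon/\log(2+\#S)$.

Then, for all nonincreasing $\varphi_a:\mathbb R\to[0,1]$,
$$\mathbb E\prod_a\varphi_a(Y'_a)\le\mathbb E\prod_a\varphi_a(Y_a-\epsilon^{1/4})+C\epsilon^{1/4},$$
where $C$ depends only on $\alpha$ and $I$. The same holds with $Y$ and $Y'$ exchanged.

*Proof.* Add to $Y'$ an independent Gaussian vector with covariance $C_0\epsilon\,\mathbf 1_{i=j}e^{-|x-y|^\alpha}+2\epsilon'\mathbf 1_{a=b}$. Add to $Y_a$ the variable $(C_0\epsilon+2\epsilon'-\Delta(a,a))^{1/2}N$, where $N$ is a single independent standard normal variable. The two new vectors have equal variances. For large $C_0$ and $a\ne b$,
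$$\Delta(a,a)\vee\Delta(b,b)-\Delta(a,b)\le C_0\epsilon\,(1-\mathbf 1_{i=j}e^{-|x-y|^\alpha})+2\epsilon'.$$
Hence the vector built from $Y$ has the larger covariances. Slepian's inequality applies to $\prod_a\varphi_a$, which is a mixture of indicators of orthants. Each added vector has expected sup norm at most $C\sqrt\epsilon$, so Markov's inequality finishes the proof. ∎

We also use the following two results.

**Theorem 2.3** (Nazarov's inequality; Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1). If $Y\in\mathbb R^p$ is centered Gaussian with all variances at least $c_0>0$, then $\mathbb P(Y\le y+a)-\mathbb P(Y\le y)\le C(c_0)\,a\sqrt{\log 2p}$ for $y\in\mathbb R^p$ and $a>0$.

**Theorem 2.4** (Arratia, Goldstein and Gordon, 1989). Let $(A_i)$ be finitely many events. Suppose that $A_i$ is independent of $(A_j)_{j\notin N_i}$, where $i\in N_i$. Then
$$\big|\mathbb P(\text{no }A_i\text{ occurs})-e^{-\sum_i\mathbb P(A_i)}\big|\le b_1+b_2,$$
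where $b_1=\sum_i\sum_{j\in N_i}\mathbb P(A_i)\mathbb P(A_j)$ and $b_2=\sum_i\sum_{j\in N_i\setminus\{i\}}\mathbb P(A_i\cap A_j)$.

### 2.3. Log-correlated Gaussian fields

Fix an even, nonnegative, positive definite $k\in C^\infty(\mathbb R)$ supported in $[-1,1]$, with $k(0)=1$. Fix also an even smooth probability density $\phi$ supported in $[-1,1]$, and put $\phi_r=r^{-1}\phi(\cdot/r)$.

Let $K_u(x)=\int_0^uk(e^vx)\,dv$. Then $K_\infty(x)+\log|x|$ is locally Lipschitz. Let $G_u(x)$ be the centered Gaussian field with $\mathbb E\,G_u(x)G_{u'}(y)=K_{u\wedge u'}(x-y)$, and let $G$ be its limit as a distribution. We write $(\mathcal F_u)$ for its filtration, and allow $\mathcal F_0$ to contain variables independent of the field. Each $u\mapsto G_u(x)$ is a Brownian motion. Increments after time $u$ are independent on sets at distance at least $e^{-u}$.

**Theorem 2.5** (Duplantier et al., 2014, Theorem 4; Lacoin, 2024, Section 1 and Proposition 2.4). On every compact interval the following hold.

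1. $\min_x(\sqrt2u\mp G_u(x))\to\infty$ almost surely.
2. $(\sqrt2u\mp G_u)e^{\pm\sqrt2G_u-u}dx$ converges almost surely to an atomless measure $\mu^\pm$ of full support.
3. For a constant $c_\phi>0$, $c_\phi r\sqrt{\log(1/r)}\,e^{\pm\sqrt2G*\phi_r}dx\to\mu^\pm$ in probability as $r\to0$.
4. $e^u\mu^\pm([x,x+e^{-u}])$ has the law of $\int_0^1e^{\sqrt2G_u(e^{-u}y)-u}\mu'(dy)$, where $\mu'$ is an independent copy of $\mu^+$. In particular it tends to $0$ in probability.

**Theorem 2.6** (Ding, Roy and Zeitouni, 2017, Theorem 1.2). A centered Gaussian field on $\{1,\dots,N\}$ with covariance $\log\frac N{1+|i-j|}+O(1)$ has maximum $\sqrt2\log N-\frac3{2\sqrt2}\log\log N+O_p(1)$.

## 3. Model assumptions

### 3.1. Processes

**Assumption 3.1.** We have $X^l=X^l_0+\sigma_lB^l$ with $\sigma_l\ne0$, where $B^1,B^2$ are the independent fBMs of Section 2.1.

This is Chiba's model with $\rho=0$ and no drift. The lag parameter then has no effect on the law of the increments. Since $|\mathcal U_n|$ does not depend on $\sigma_l$, we take $\sigma_l=1$. Drifts are considered in Section 6.

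### 3.2. Observation

**Assumption 3.2.** The observation times follow one of two schemes.

- **(E)** Both processes are observed at $i/n$, $0\le i\le n$.
- **(P)** $X^l$ is observed at $0$, at $1$, and at the points of a Poisson process of intensity $p_ln$. The two Poisson processes are independent of each other, and the whole sequence of schemes is independent of $(B^1,B^2)$.

The grid is $\mathcal G^n=\eta_n\mathbb Z\cap\Theta$, where $n^{-C}\le\eta_n\le1/(2n)$.

These are the two schemes that Chiba treats explicitly. His grid conditions hold when $\eta_n\le n^{-1-\epsilon}$.

## 4. The estimator in the absence of a lead-lag effect

### 4.1. The idea

Up to a constant, $nR_n(x)$ is a discretization of $\int_0^T\dot B^1_t\dot B^2_{t+x}\,dt$. As a function of $x$, this formal integral has spectral density of order $|\xi|^{-1-2h}$. For $h>0$ it is a continuous function, and the estimator should find its highest peak. For $h<0$ the highest frequencies dominate, and distant lags decouple. For $h=0$ the field is log-correlated, so every scale affects the position of the maximum.

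**Definition 4.1.** Put $x^\pm=\max(\pm x,0)$. Let $\lambda_x$ be the image of Lebesgue measure on $[0,T]$ under $u\mapsto(u+x^-,u+x^+)$. If $h>0$, set $Z(x)=\mathbb I(\lambda_x)$. If $h=0$, let $Z$ be the random distribution $Z(\varphi)=\mathbb I(\int\varphi(x)\lambda_x\,dx)$.

Lemma 5.2 below shows that these objects exist and that $Z$ has a continuous version when $h>0$. On $\Theta$ they depend only on the increments of $B^1,B^2$ over $[0,1]$.

### 4.2. The main theorem

We say that $\hat\theta_n$ *converges stably to* a random probability measure $\nu$ if $\mathbb E[\xi f(\hat\theta_n)]\to\mathbb E[\xi\int f\,d\nu]$ for every bounded random variable $\xi$ and every continuous $f$.

**Theorem 4.2.** Suppose that Assumptions 3.1 and 3.2 hold.

1. If $H_1+H_2<3/2$, then $\hat\theta_n$ converges stably to the uniform distribution on $\Theta$.

2. If $H_1+H_2=3/2$, put $\beta=(Ta_1a_2)^{-1/2}$. The weak limit
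$$\nu(dx)=\lim_{r\to0}\frac{\cosh(\beta\,Z*\phi_r(x))\,\mathbf 1_\Theta(x)\,dx}{\int_\Theta\cosh(\beta\,Z*\phi_r(y))\,dy}$$
exists in probability, and $\hat\theta_n$ converges stably to $\nu$. Almost surely $\nu$ is atomless, is singular with respect to Lebesgue measure, and has support $\overline\Theta$.

3. If $H_1+H_2>3/2$, then almost surely $|Z|$ has a unique maximizer $\theta^*$ on $\overline\Theta$, and for every $\epsilon>0$,
$$n^{1-\epsilon}(\hat\theta_n-\theta^*)\to0\quad\text{almost surely}.$$
The law of $\theta^*$ is atomless and has support $\overline\Theta$.

**Remark 4.3.** (1) None of the limits depends on the sampling scheme, the intensities or the grid.

(2) Maxima of log-correlated Gaussian fields are known to be governed by critical chaos; see Madaule (2015), Ding, Roy and Zeitouni (2017) and, for locations in the free field, Biskup and Louidor (2016). These results do not directly give part 2. Our field is Gaussian only conditionally, it has a random microstructure under (P), and we need the locations of its maximum and its minimum jointly with the paths.

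## 5. Proof of Theorem 4.2

**Notation 5.1.** We write $U_n\prec u_n$ if $\mathbb P(|U_n|>n^\epsilon u_n)=O(n^{-K})$ for all $\epsilon,K>0$, uniformly in the lags involved. By Borel–Cantelli, almost surely such bounds eventually hold at all points of a grid of polynomial size. Let $\mathcal A$ be the $\sigma$-field generated by $W^1$ and all observation times, and put $[u]=1+|u|$.

Under (P), let $\mathcal L_n=\eta_n\mathbb Z$, $\Theta_n=\mathcal G^n$ and $\omega=2/p_1+2/p_2$.

Under (E), the contrast is constant on each interval $(j/n,(j+1)/n)$. We let $\mathcal L_n=n^{-1}(\mathbb Z+\frac12)$ and $\omega=2$, and let $\Theta_n$ consist of the midpoints of those intervals that meet $\mathcal G^n$. The points of $\mathcal G^n\cap n^{-1}\mathbb Z$ are called *exceptional*.

In both cases we set
$$Y_n(x)=\omega^{-1}n^{1+(h\wedge0)}R_n(x).$$
Given $\mathcal A$, this field is centered Gaussian, and we denote its covariance by $C_n$. For $\psi\in L^2(\mathbb R)$, the shift $W^2\mapsto W^2+\psi$ adds to $Y_n$ an $\mathcal A$-measurable function $e_n^\psi$.

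### 5.1. Covariance estimates

We begin with the limit field.

**Lemma 5.2.** Let $h\ge0$. Put $L(d)=-|d|^{2h}$ if $h>0$ and $L(d)=-\log|d|$ if $h=0$. There is $\sigma>0$ such that
$$\langle\lambda_x,\lambda_y\rangle=\sigma^2L(x-y)+g_0(x,y).$$
If $h>0$, then $g_0$ is locally Lipschitz. If $h=0$, it is locally Hölder and $\sigma^2=2Ta_1a_2$. Given $W^1$, the field $Z$ is Gaussian with covariance $\sigma^2L(x-y)+g(x,y)$, where $g$ is almost surely locally Hölder of some fixed order greater than $2h$.

*Proof.* With $d=x-y$ and $b=x^--y^-$, we have $|b|\le|d|$ and
$$\langle\lambda_x,\lambda_y\rangle=\int(T-|v-b|)^+\gamma_1(v)\gamma_2(v+d)\,dv.$$
Write $(T-|v-b|)^+=(T-|b|)^+\zeta(v)+r_b(v)$, where $\zeta$ is a smooth even cutoff equal to $1$ on a large interval.

The function $\mathcal J(d)=\int\zeta(v)\gamma_1(v)\gamma_2(v+d)\,dv$ has a locally integrable Fourier transform. At infinity this transform equals $c|\xi|^{-1-2h}$ up to a rapidly decreasing term. Hence $T\mathcal J-\sigma^2L$ is smooth for some $\sigma>0$. For $h=0$, the constant is read off from $\mathcal J(d)\sim2a_1a_2\int_{|d|}^1dv/v$.

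The remaining terms are $((T-|b|)^+-T)\mathcal J(d)$ and $\int r_b(v)\gamma_1(v)\gamma_2(v+d)\,dv$. Both have gradient $O(1)$ if $h>0$, and $O(\log(2+1/|d|))$ if $h=0$. For the first term, use $|b|\le|d|$. For the second, note that $r_b(0)=0$, so $|\partial_v(r_b\gamma_1)|+|\partial_b(r_b\gamma_1)|\le C\gamma_1$. This proves the claims about $g_0$. In particular,
$$\|\lambda_x-\lambda_y\|\le C|x-y|^h\qquad(h>0).\tag{5.1}$$

Next, $g=g_0+\mathcal E(\lambda_x,\lambda_y)$. Write $A_x=A(\lambda_x)$ and let $\tau_x$ denote translation. For $x,y\ge0$,
$$A_x-A_y=c\,\big(|\nabla|^{-d_1}\mathbf 1_{[0,T]}|\nabla|^{d_1}\big)\,|\nabla|^{-d_1-d_2}(\tau_x-\tau_y).$$
The first factor is bounded, because indicators of intervals are multipliers of the Sobolev spaces $\dot H^s$, $|s|<1/2$. Negative lags are symmetric. Thus $\|A_x-A_y\|_\infty\le C|x-y|^{h+1/2}$.

If $h>0$, it follows that $A_xA_y^*$ is Hölder of order $h+\frac12>2h$ in Hilbert–Schmidt norm. If $h=0$, Lemma 2.1(b) and (5.1) show that $x\mapsto A_x$ is bounded and Hölder in $\|\cdot\|_4$. So $A_xA_y^*$ is again Hölder in Hilbert–Schmidt norm. We conclude by (2.1) and Kolmogorov's criterion. ∎

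**Lemma 5.3.** The following estimates hold for $x,y\in\Theta_n$.

(a) If $h>0$, then $Y_n(x)-Z(x)\prec n^{-h}$.

(b) If $h<0$, then $C_n(x,y)-\Phi(n(x-y))\prec n^{-c}$ and $e_n^\psi(x)\prec n^{-c}$. Here $\Phi$ is deterministic, $\Phi(0)>0$ and $|\Phi(d)|\le C[d]^{-c}$.

(c) If $h=0$, then
$$C_n(x,y)-\sigma^2(L*\kappa_n*\kappa_n)(x-y)-F(n(x-y))-g(x,y)\prec n^{-c}.$$
Here $\kappa_n=n\kappa(n\,\cdot)$ for an even probability density $\kappa$ of bounded variation with exponential tails. The deterministic function $F$ is positive definite, on $\mathbb R$ under (P) and on $\mathbb Z$ under (E). It satisfies $|F(d)|\le C[d]^{-c}$ and $|F(d)-F(0)|\le C|d|^{1/2}$. Moreover $e^\psi_n(x)-e^\psi(x)\prec n^{-c}$, where $e^\psi(x)=(W^1,A_x\psi)$ is continuous.

(d) $n^{h+1/2}D_n^\pm-c_*\prec n^{-c}$, with the same $c_*>0$ for both signs.

(e) Almost surely, uniformly over exceptional $x$, we have $Y_n(x)=Z(x)/2+o(1)$ if $h>0$, and $C_n(x,x)\le(\frac12+o(1))v_n$ if $h\le0$. Here $v_n=\Phi(0)$ for $h<0$ and $v_n=\sigma^2\log n$ for $h=0$.

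*Proof.* **Step 1: the kernels.** Dilate time by $n$ and extend the sampling schemes to the whole line. Under (P) they become Poisson processes of intensities $p_1,p_2$, and we let $a\in\mathbb R$. Under (E) we take both to be $\mathbb Z+\upsilon$, and we let $a\in\mathbb Z+\frac12$. The actual scheme has $\upsilon=0$, but expectations in Steps 1–3 are taken over a uniform $\upsilon\in[0,1)$.

Let $I(s)$ and $J(t)$ be the intervals of the two schemes that contain $s$ and $t$. Put $\chi_a(s,t)=\mathbf 1_{I(s)\cap(J(t)-a)\ne\emptyset}$ and $v=t-s-a$. For $v>0$, we have $\chi_a=1$ exactly when the distance from $s$ to the right end of $I(s)$, plus the distance from $t$ to the left end of $J(t)$, exceeds $v$. The case $v<0$ is symmetric. Thus $\chi_a(s,t)$ depends only on the points within distance $|v|$ of $s$ and of $t$, respectively. Also $\mathbb E\chi_a(s,t)=\omega\kappa(v)$, where
$$\omega\kappa(v)=\begin{cases}\mathbb P(E_1/p_1+E_2/p_2>|v|)&\text{under (P)},\\(1-|v-\frac12|)^++(1-|v+\frac12|)^+&\text{under (E)},\end{cases}$$
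and $E_1,E_2$ are independent standard exponential variables. Define
$$m_{a,i}=\omega^{-1}\chi_a(s,t)\mathbf 1_{(i-1,i]}(s),\qquad\Sigma_x=\sum_{nx^-<i\le n(x^-+T)}m_{nx,i}.$$
A tilde will denote subtraction of the expectation.

Outside an event of superpolynomially small probability, all relevant sampling gaps are at most $\ell=\log^2n$. Then the dilated kernel of $\omega^{-1}R_n(x)$ differs from $\Sigma_x$ by a bounded density on two squares of side $O(\ell)$. We call such an error, of norm $\prec1$, an *edge term*.

Undoing the dilation and multiplying by $n$ multiplies norms by $n^{-h-1/2}$. Up to edge terms, this operation turns $\Sigma_x$ into the kernel $m_x^n$ of $\omega^{-1}nR_n(x)$. It turns $\mathbb E\Sigma_x$ into $\bar m^n_x=\int\kappa(v)\lambda_{x+v/n}\,dv$.

**Step 2: expectations.** By stationarity, the quantities
$$\varrho(j,d)=\mathbb E\langle m_{a+d,i+j},m_{a,i}\rangle,\qquad\tilde\varrho(j,d)=\mathbb E\langle\tilde m_{a+d,i+j},\tilde m_{a,i}\rangle$$
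do not depend on $a$ or $i$. With $\Pi(j,d)=[j]^{2H_1-2}[j+d]^{2H_2-2}$, we have
$$0<\varrho\le C\,\Pi,\qquad|\tilde\varrho|\le C\,\Pi\cdot([j]^{-1}+[j+d]^{-1}).\tag{5.2}$$
The first bound follows from $\mathbb E[\chi_{a+d}(s,t)\chi_a(s',t')]\le Ce^{-c(|v|+|v'|)}$. Under (P), the second follows because these two indicators are independent unless $|v|+|v'|\ge|s-s'|\wedge|t-t'|$. Under (E), each $\tilde m_{a,i}$ has bounded support and total mass zero. The mean value theorem then gives the second bound, even for each fixed $\upsilon$.

By (5.2), $\sum_j|\tilde\varrho(j,d)|([j][j+d])^c\le C$ for small $c$. If $h<0$, Hölder's inequality gives the same bound for $\varrho$. Set $F=T\sum_j\tilde\varrho(j,\cdot)$ and, for $h<0$, $\Phi=T\sum_j\varrho(j,\cdot)$. Both decay as claimed, because $[d]\le[j][j+d]$.

Let $d=n(x-y)$. The number of pairs of indices in $\Sigma_x,\Sigma_y$ with difference $j$ is $nT+O(n\wedge[j][j+d])$. Therefore
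$$n^{-1}\mathbb E\langle\tilde\Sigma_x,\tilde\Sigma_y\rangle=F(d)+O(n^{-c}),\tag{5.3}$$
and if $h<0$, then $n^{-1}\mathbb E\langle\Sigma_x,\Sigma_y\rangle=\Phi(d)+O(n^{-c})$.

The function $F$ is positive definite, since
$$F(a-a')=\lim_{N\to\infty}\frac TN\,\mathbb E\Big\langle\sum_{i=1}^N\tilde m_{a,i},\sum_{i=1}^N\tilde m_{a',i}\Big\rangle.$$
Under (P) and for $|d|\le1$, we have $\mathbb E|\chi_{a+d}-\chi_a|\le C|d|e^{-c|v|}$. Hence $|\tilde\varrho(j,d)-\tilde\varrho(j,0)|\le C(|d|\wedge[j]^{-2})$ when $h=0$. Summing over $j$ gives the modulus of continuity of $F$. Under (E) that bound is trivial.

**Step 3: concentration.** We claim that
$$\|\tilde\Sigma_x\|\prec n^{1/2},\qquad\text{and for }h\le0,\quad\langle\Sigma_x,\Sigma_y\rangle-\mathbb E\langle\Sigma_x,\Sigma_y\rangle\prec n^{1/2}.\tag{5.4}$$
For $h\le0$ we have $\sum_{|j|\le2n}\Pi(j,d)\le C\log n$, and so $\|\Sigma_x\|\prec n^{1/2}$.

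Under (P), truncate $\chi_a$ to $|v|\le2\ell$, which has a negligible effect. The kernels then depend on the configurations in $O(n)$ unit intervals. Changing one configuration alters $O(\ell)$ of the summands $m_{a,i}$, so it changes each quantity in (5.4) by at most $\ell^C$. McDiarmid's inequality and (5.3) give (5.4).

Under (E), the first bound follows from the fixed-$\upsilon$ form of (5.2). For the second, a change of $\upsilon$ translates both kernels by the same vector, up to edge terms, and the inner product is translation invariant.

**Step 4: conclusion.** If $h>0$, then (5.1) and (5.4) give
$$\|m^n_x-\lambda_x\|\le\|m^n_x-\bar m^n_x\|+\|\bar m^n_x-\lambda_x\|\prec n^{-h}.\tag{5.5}$$
Hypercontractivity yields (a).

Schur's test gives $\|\mathcal K_{m^n_x}\|_\infty\prec1$. If $h<0$, the operator $n^hA(m_x^n)$ of $Y_n(x)$ has Hilbert–Schmidt norm $\prec1$. By Lemma 2.1(a), its operator norm is $\prec n^h$. Now (2.1), Step 2 and (5.4) give (b).

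If $h=0$, then (5.3) and (5.4) show that $\langle m^n_x,m^n_y\rangle-\langle\bar m^n_x,\bar m^n_y\rangle-F(n(x-y))\prec n^{-c}$. Lemma 5.2 evaluates the middle term. Applying (5.5) with the parameters $H_l'$ of Lemma 2.1(b), we get $\|A(m_x^n)-A_x\|_4\prec n^{-c}$. Together with (2.1), this proves (c).

For (d), we argue as in Chiba (2019, Section 5). Given the observation times, $Q^l_n(u)$ has mean $\sum_{\overline I\le u}|I|^{2H_l}$ and variance at most $2\max|I|^{2H_l}\prec n^{-2H_l}$. The mean equals a constant times $un^{1-2H_l}$, with relative error $\prec n^{-1/2}$. Since $H_l<1$, hypercontractivity gives (d).

For (e), Steps 1–4 apply to $a\in\mathbb Z$ with $\omega=1$ and $\kappa(v)=(1-|v|)^+$. This gives the claim for $h>0$. For $h\le0$, note that up to edge terms the kernel at a midpoint is the sum of the kernels at the two neighboring points of $n^{-1}\mathbb Z$. These have equal norms and a nonnegative inner product. The term $\mathcal E$ contributes only $o(v_n)$. ∎

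### 5.2. The case $H_1+H_2>3/2$

We need a quantitative form of uniqueness of the maximizer. As in the uniqueness proof of Kim and Pollard (1990), we vary a single Gaussian coordinate.

**Proposition 5.4.** Let $h>0$. Almost surely $|Z|$ has a unique maximizer $\theta^*$ on $\overline\Theta$. For each $\epsilon>0$ there is a random $c>0$ such that
$$|Z(\theta^*)|-|Z(x)|\ge c\,|x-\theta^*|^{h+\epsilon}\qquad(x\in\overline\Theta).$$
The law of $\theta^*$ is atomless and has full support.

*Proof.* Condition on $W^1$. For $x_0\in\overline\Theta$ and small $r$, put $N=2Z(x_0)-Z(x_0+r)-Z(x_0-r)$. By Lemma 5.2, $\operatorname{Var}N\sim(8-2^{1+2h})\sigma^2r^{2h}$ and, uniformly in $x$ and $x_0$,
$$\operatorname{Cov}(Z(x),N)=\sigma^2r^{2h}\Big(b\Big(\frac{x-x_0}r\Big)+o(1)\Big),\qquad b(v)=|v+1|^{2h}+|v-1|^{2h}-2|v|^{2h}.$$
Choose $0<v_0<v_1$ such that $b\ge3/2$ on $[-v_0,v_0]$ and $|b|\le1/4$ outside $[-v_1,v_1]$. Let $I_i=\{x\in\overline\Theta:|x-x_0|\le v_ir\}$ and
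$$\mathcal D=\max_{I_0}Z-\sup_{\overline\Theta\setminus I_1}|Z|.$$

Write $Z=Z'+\xi f$, where $\xi$ is $N$ standardized, $f(x)=\operatorname{Cov}(Z(x),\xi)$, and $Z'$ is independent of $\xi$. For fixed $Z'$, the variable $\mathcal D$ increases in $\xi$ with slope at least $cr^h$. Let $\xi_0$ be its zero.

For $K>0$, Mills' ratio bound shows that the standard normal density on $[\xi_0,K]$ is at most $(K+1)\mathbb P(\xi>\xi_0\mid Z')$. Hence
$$\mathbb P(0\le\mathcal D\le r^{h+\epsilon})\le C(K+1)r^\epsilon\,\mathbb P(\mathcal D>0)+\mathbb P(\xi>K).\tag{5.6}$$
On $\{\mathcal D>0\}$, every maximizer of $|Z|$ lies in $I_1$. So if $x_0$ runs through a grid of spacing $v_0r$, the probabilities $\mathbb P(\mathcal D>0)$ have a bounded sum.

Sum (5.6) over this grid with $K=\log(1/r)$, and do the same for $-Z$. Except with probability $O(r^\epsilon\log(1/r))$, every point at distance more than $2v_1r$ from a maximizer satisfies $|Z|<\max|Z|-r^{h+\epsilon}$. Borel–Cantelli along dyadic $r$ gives uniqueness and the stated inequality. Since $\mathbb P(\mathcal D>0)>0$, the law of $\theta^*$ has full support.

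Finally, fix $x$ and consider the standardized increments of $Z$ from $x$ into $\overline\Theta$ at distances $r$ and $r'$. By Lemma 5.2, their correlation tends to $0$ as $r'\to0$ with $r$ fixed. We can therefore choose $j$ such increments that are arbitrarily close to independent. The probability that they all have the same sign is then close to $2^{1-j}$. Hence $\mathbb P(\theta^*=x)=0$. ∎

*Proof of Theorem 4.2(3).* By (5.1) and hypercontractivity, $Z$ is Hölder of every order below $h$. Lemma 5.3(a), (d) and (e) show that almost surely $\hat\theta_n\to\theta^*$ and that $\hat\theta_n$ is eventually not exceptional.

Choose a non-exceptional $x_n\in\mathcal G^n$ with $|x_n-\theta^*|\le2/n$. Since $\theta^*\ne0$, the points $x_n$ and $\hat\theta_n$ eventually have the same sign. Their denominators then agree, so $|Y_n(\hat\theta_n)|\ge|Y_n(x_n)|$. Consequently
$$c\,|\hat\theta_n-\theta^*|^{h+\epsilon}\le|Z(\theta^*)|-|Z(\hat\theta_n)|\le Cn^{-h+\epsilon}.$$
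As $\epsilon$ is arbitrary, the claim follows. ∎

### 5.3. The case $H_1+H_2<3/2$

From now on we condition on $\mathcal A$. The exponentials $\exp(W^2(\psi)-\frac12\int\psi^2)$, with $\psi$ in a countable dense subset of $L^2(\mathbb R)$, are total in the $L^2$ space of $W^2$. To prove stable convergence, it therefore suffices to test against them. By the Cameron–Martin formula, this amounts to adding $e_n^\psi$ to $Y_n$.

*Proof of Theorem 4.2(1).* By Lemma 5.3(b) and (d), the shifted contrast is proportional to a field $Y_n'$ that satisfies $\max|Y_n'-Y_n|\le n^{-c}$ with probability tending to one.

Fix $j$. Let $J_1,\dots,J_j\subset\Theta_n$ be translates of one run of consecutive points, with mutual distances bounded below uniformly in $n$. On their union, the covariance of $Y_n$ is within $O(n^{-c})$ of that of $j$ independent copies of $Y_n|_{J_1}$. Apply Lemma 2.2 and Theorem 2.3 to $(Y_n,-Y_n)$. We obtain
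$$\sup_{z_1,\dots,z_j}\Big|\mathbb P\big(\max_{J_i}|Y_n'|\le z_i\text{ for all }i\big)-\prod_i\Psi_n(z_i)\Big|\to0,$$
where $\Psi_n$ is the continuous distribution function of $\max_{J_1}|Y_n|$. So the variables $\Psi_n(\max_{J_i}|Y'_n|)$ converge to independent uniform variables. Each of the $j$ maxima is therefore the largest with probability tending to $1/j$.

A run of length at most $\epsilon$ belongs to such a family with $j\ge c/\epsilon$. It thus contains the maximizer over $\Theta_n$ with probability at most $C\epsilon+o(1)$. Now cut $\Theta_n$ into $j$ equal runs, separated by gaps of length of order $\epsilon$. Letting $n\to\infty$, then $\epsilon\to0$, and then $j\to\infty$ gives the uniform limit.

It remains to exclude the exceptional points. By Lemma 5.3(e) and a union bound, $|Y_n|\le(1+o_p(1))(v_n\log n)^{1/2}$ on them. On the other hand, Slepian's inequality on $\lfloor n^{0.9}\rfloor$ equally spaced points gives $\max_{\Theta_n}|Y_n|\ge(1-o_p(1))(1.8\,v_n\log n)^{1/2}$. ∎

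### 5.4. The case $H_1+H_2=3/2$

We first treat a Gaussian model. The proof adapts the barrier method of Aïdékon (2013), Madaule (2015) and Bramson, Ding and Zeitouni (2016). We do not identify the centering constant, and this allows a general microstructure. Put $t=\log n$ and $t'=t-2\log t$.

**Proposition 5.5.** Let $V_n$ be a stationary centered Gaussian field on $\mathcal L_n$, independent of $(\mathcal F_u)$. Suppose that its covariance vanishes at distances $\ge n^{-0.9}$, and that
$$\operatorname{Cov}(V_n(x),V_n(y))=\log^+\frac{t^2}{1+n|x-y|}+O(1),\qquad\mathbb E(V_n(x)-V_n(y))^2\le C(n|x-y|)^c.$$
Put $\Gamma_n=G_{t'}+V_n$. There are constants $z_n\ge\sqrt2t-2\log t$ with the following property. For all continuous $f^\pm$ that are measurable with respect to some $\mathcal F_{s_0}$,
$$\mathbb P\Big(\max_{\varepsilon=\pm}\max_{\Theta_n}(\varepsilon\Gamma_n+f^\varepsilon)\le z_n\Big)\to\mathbb E\exp\Big(-\sum_\varepsilon\int_\Theta e^{\sqrt2f^\varepsilon}d\mu^\varepsilon\Big).$$

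*Proof.* Brownian motion with drift $\sqrt2$, killed at $0$, has transition density $e^{\sqrt2(y-a)-u}q_u(a,y)$, where
$$q_u(a,y)=\sqrt{\tfrac2{\pi u}}\,e^{-(a^2+y^2)/2u}\sinh\tfrac{ay}u\le Cayu^{-3/2},\qquad\int_0^\infty q_u(a,y)\,du=2(a\wedge y).\tag{5.7}$$

**Step 1: cells and blocks.** Group $\mathcal L_n$ into equal cells of consecutive points. The first points of the cells, called *sites*, are to have spacing in $[1/(2n),1/n]$. Let $V^\varepsilon(x)$ be the maximum of $\varepsilon V_n$ over the cell of the site $x$.

Tilt the measure by $e^{p\varepsilon V_n(x)}$ and bound the oscillation within the cell by the Dudley and Borell inequalities. For $0\le p\le2$, this gives $\mathbb Ee^{pV^\varepsilon(x)}\le Ce^{p^2\log t}$. Hence
$$\mathbb P(V^\varepsilon(x)>v)\le Ct^2e^{-(\sqrt2+1/\log t)v}.\tag{5.8}$$

Next group the sites into equal periods of length $w\sim e^{-t/2}/t$. Each period consists of a *block* followed by a *corridor* of length $\sim w/t$. For a site $x$ in the period that starts at $b$, put
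$$S^\varepsilon_u(x)=\sqrt2u-f^\varepsilon(b)-\varepsilon\big(G_{u\wedge t/2}(b)+G_u(x)-G_{u\wedge t/2}(x)\big).$$
After time $s_0$ this is a Brownian motion with drift $\sqrt2$. Up to time $t/2$ it is common to the whole period.

Call $\sqrt2t'-S^\varepsilon_{t'}(x)+V^\varepsilon(x)$ the *height* of $(x,\varepsilon)$. We have $\sup|\partial_xG_u|=O_p(e^u\sqrt u)$ on compact sets. So the heights differ from the cell maxima of $\varepsilon\Gamma_n+f^\varepsilon$ by $o_p(1)$, uniformly.

Fix $s\ge s_0$. By Theorem 2.5(1), all the processes $S^\varepsilon(x)$ stay positive on $[s,t']$, with probability tending to one as $n\to\infty$ and then $s\to\infty$. Put $a^\varepsilon=\sqrt2s-f^\varepsilon-\varepsilon G_s$ and
$$\mathsf D_s=\sum_\varepsilon\int_\Theta a^\varepsilon e^{s-\sqrt2a^\varepsilon}dx,\qquad\mathsf W_s=\sum_\varepsilon\int_\Theta e^{s-\sqrt2a^\varepsilon}dx.$$
By Theorem 2.5(1) and (2), as $s\to\infty$,
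$$\min a^\varepsilon\to\infty,\qquad\mathsf W_s\to0,\qquad\mathsf D_s\to\sum_\varepsilon\int_\Theta e^{\sqrt2f^\varepsilon}d\mu^\varepsilon.\tag{5.9}$$
We work conditionally on $\mathcal F_s$, on the event that $a^\pm>0$ near $\overline\Theta$.

**Step 2: a crude bound.** Let $z\ge z_n^0:=\sqrt2t-\frac{1.6}{\sqrt2}\log t$ and $s\le\tau\le0.6t$. Suppose that $S^\varepsilon_\tau(x)=a>0$. By (5.7) and (5.8), the conditional probability that $S^\varepsilon(x)$ stays positive on $[\tau,t']$ and that the height exceeds $z$ is at most
$$Cat^{-3/2}e^{-\sqrt2a-(t'-\tau)}\,t^2e^{-\sqrt2(z-\sqrt2t')}\int_0^\infty ye^{-y/\log t}dy\le Ct^{0.11}n^{-1}ae^{\tau-\sqrt2a}.\tag{5.10}$$

Taking $\tau=s$, we see that the corridors and the incomplete periods at the ends of $\Theta_n$ contribute $O(t^{0.11-1})$ in total. Taking $\tau=t/2$, we see that the sites with $S^\varepsilon_{t/2}>t^{2/3}$ contribute $O(e^{-ct^{1/3}})$.

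It remains to consider, for each complete block $b$ and each sign $\varepsilon$, the following event $A_{b,\varepsilon}$: we have $S^\varepsilon_{t/2}(b)\le t^{2/3}$, and some site of the block has $S^\varepsilon>0$ on $[s,t']$ and height above $z$.

**Step 3: first moments.** Given $S^\varepsilon_{t/2}(b)=y$, let $\pi_z(y)$ be the probability that some site of the block has $S^\varepsilon>0$ on $[t/2,t']$ and height above $z$. This probability does not depend on $b$, $\varepsilon$, $f^\pm$ or $s$. Define
$$\Lambda_n(z)=w^{-1}e^{-t/2}\sqrt{2/\pi}\,(t/2)^{-3/2}\int_0^{t^{2/3}}ye^{\sqrt2y-y^2/t}\pi_z(y)\,dy.$$
The heights have no atoms, so $\Lambda_n$ is continuous. It decreases to $0$ as $z\to\infty$. Until Step 5 we assume that $\Lambda_n(z)\le1$.

The formula for $q_u$ gives, uniformly in $b$,
$$\mathbb P(A_{b,\varepsilon}\mid\mathcal F_s)=(1+o(1))\,w\,\Lambda_n(z)\,a^\varepsilon(b)e^{s-\sqrt2a^\varepsilon(b)}.\tag{5.11}$$
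For $\tau\le t/4$ and $y\le t^{2/3}$, it also gives $q_{t/2-\tau}(a,y)\le Ct^{-3/2}aye^{-y^2/t}e^{4at^{-1/3}}$. We use this bound for $\tau\le t/4$ and (5.10) for larger $\tau$, and obtain
$$\mathbb P(A_{b,\varepsilon}\mid\mathcal F_\tau)\le CN_\tau n^{-1}\sum_{x\text{ in block }b}e^{\tau-S^\varepsilon_\tau(x)}\mathbf 1_{\{S^\varepsilon(x)>0\text{ on }[s,\tau]\}}.\tag{5.12}$$
Here $N_\tau=1$ for $s\le\tau\le t/4$, and $N_\tau=t^{0.11}$ for $t/4<\tau\le0.6t$.

**Step 4: pairs.** We apply Theorem 2.4 conditionally on $\mathcal F_s$. Two events are neighbors when their blocks are within distance $e^{-s}$. By (5.11),
$$\limsup_nb_1\le C\,\mathsf D_s\max(a^\varepsilon e^{-\sqrt2a^\varepsilon}).$$

For large $n$ the events $A_{b,+}$ and $A_{b,-}$ are disjoint, because $S^+_{t/2}+S^-_{t/2}=\sqrt2t+O(1)$. So consider distinct blocks $b,b'$ at distance $d\le e^{-s}$, and note that $d\ge cw/t$. For every $\tau\in[\log\frac1d,\log\frac1d+1]$, their events are conditionally independent given $\mathcal F_\tau$.

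Put $j_u(a)=\int_0^\infty q_u(a,y)e^{-(2-\sqrt2)y}dy$, and write $a=a^\varepsilon(b)$ and $a'=a^{\varepsilon'}(b')$. By (5.12) and the inequality $e^{-S-S'}\le e^{-2S}+e^{-2S'}$,
$$\mathbb P(A_{b,\varepsilon}\cap A_{b',\varepsilon'}\mid\mathcal F_s)\le CN_\tau^2w^2e^\tau\big(e^{s-\sqrt2a}j_{\tau-s}(a)+e^{s-\sqrt2a'}j_{\tau-s}(a')\big).$$
Average this bound over $\tau$ and sum over $b'$. For given $b$ and $\tau$, at most $Ce^{-\tau}/w$ non-adjacent blocks occur. For the two adjacent blocks we have $we^\tau\le Ct$ and $\tau\ge t/2$. By (5.7), $\int_0^\infty j_u(a)\,du\le C$ and $j_u(a)\le Cau^{-3/2}$. Therefore
$$b_2\le C\sum_{b,\varepsilon}we^{s-\sqrt2a}\Big(\int_s^{0.6t}N_\tau^2\,j_{\tau-s}(a)\,d\tau+at^{1.22-3/2}\Big)\le C\,\mathsf W_s+o(1).$$
Combining these bounds with (5.9), (5.11) and Step 2, we get
$$\lim_{s\to\infty}\limsup_{n\to\infty}\big|\mathbb P(\text{all heights}\le z)-\mathbb Ee^{-\Lambda_n(z)\mathsf D_s}\big|=0.\tag{5.13}$$

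**Step 5: the level.** Suppose that $\Lambda_n(z_n^0)\le1$ along a subsequence. Along it, (5.13) with $f^\pm=0$ shows that $\mathbb P(\max\Gamma_n\le z_n^0+1)$ stays bounded away from $0$. This contradicts Theorem 2.6, applied to $\Gamma_n$ on the sites, because $1.6>3/2$.

So for large $n$ we can choose $z_n\ge z_n^0$ with $\Lambda_n(z_n)=1$. The proposition now follows from (5.9) and (5.13). The $o_p(1)$ error of Step 1 is removed by adding small positive and negative constants to $f^\pm$. ∎

*Proof of Theorem 4.2(2).* We condition on $\mathcal A$ and divide $Z$ and $Y_n$ by $\sigma$. We keep the same symbols, also for the rescaled $F$ and $e^\psi$. Since $\sqrt2/\sigma=\beta$, the constant $\beta$ becomes $\sqrt2$.

Absorb $L-K_\infty$ into $g$. Then $Z$ has covariance $K_\infty(x-y)+g(x,y)$, where $g$ is locally Hölder of some order $2\alpha>0$. The covariance of $Y_n$ is
$$(K_\infty*\kappa_n*\kappa_n)(x-y)+F(n(x-y))+g(x,y)+O(n^{-c}).$$

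**Step 1: the fine field.** Let $V_n$ be the stationary Gaussian field on $\mathcal L_n$ with the positive definite covariance
$$\big\{((K_\infty-K_{t'})*\kappa_n*\kappa_n)(d)+F(nd)\big\}\,k(n^{0.9}d).$$
The expression in braces is $O(t)$ everywhere, and it is $O(n^{-c})$ for $|d|\ge n^{-0.95}$. So the last factor changes it by $O(n^{-c})$.

We have $(K_\infty-K_{t'})(d)=K_\infty(nd/t^2)$, which gives the covariance condition of Proposition 5.5. The increment condition follows from Lemma 5.3(c) and the bounds $0\le\hat K_\infty-\hat K_{t'}\le C/|\xi|$ and $|\hat\kappa(\xi)|\le C/|\xi|$. We also note that
$$K_{t'}*\kappa_n*\kappa_n-K_{t'}=O(e^{t'}/n)=O(t^{-2}).$$

**Step 2: the coarse field.** Fix $\epsilon>0$ and a compact neighborhood $I$ of $\overline\Theta$. We claim that there are $s_0$ and a continuous centered Gaussian field $U$ such that
$$\|\operatorname{Cov}U-K_{s_0}-g\|_{C^\alpha(I^2)}\le\epsilon.\tag{5.14}$$
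This is an approximate version of the decomposition of Junnila, Saksman and Webb (2019).

For small $r$, the covariance of $Z*\phi_r$ is within $\epsilon/2$ of $K_\infty*\phi_r*\phi_r+g$ in this norm. Fix such an $r$. The Fourier transform of $K_s-K_\infty*\phi_r*\phi_r$ is $\hat K_s-\hat K_\infty\hat\phi_r^2$. Its negative part is dominated by the rapidly decreasing function $\hat K_\infty\hat\phi_r^2$, and it tends to $0$ pointwise as $s\to\infty$. So for large $s=s_0$, the function $K_s-K_\infty*\phi_r*\phi_r$ is within $\epsilon/2$ of a smooth stationary covariance. Adding the two covariances gives (5.14).

Take $U$ to be $\mathcal F_0$-measurable, and put
$$\tilde Z=U-G_{s_0}+G,\qquad\tilde Y_n=U-G_{s_0}+\Gamma_n,\qquad\tilde M^\pm=e^{\pm\sqrt2(U-G_{s_0})}\mu^\pm.$$

**Step 3: the limit measure.** On $\overline\Theta$, let $M_r^\pm=c_\phi r\sqrt{\log(1/r)}\,e^{\pm\sqrt2Z*\phi_r}dx$. Define $\tilde M_r^\pm$ from $\tilde Z$ in the same way. By Theorem 2.5(3), $\tilde M_r^\pm\to\tilde M^\pm$ in probability.

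Apply Lemma 2.2 to Riemann sums, with the four fields $\pm Z*\phi_r$ and $\pm Z*\phi_{r'}$. Use (5.14) and the inequality $|e^{-ve^a}-e^{-v}|\le|a|$ for $v\ge0$. It follows that the joint Laplace functionals of $(M_r^\pm,M_{r'}^\pm)$ and $(\tilde M_r^\pm,\tilde M_{r'}^\pm)$ differ by at most $C\epsilon^{1/4}$. This bound is uniform in small $r,r'$ and in the test functions.

Since $\epsilon$ is arbitrary, expanding the square shows that $e^{-M_r^\pm(\varphi)}$ is Cauchy in $L^2$ for each continuous $\varphi\ge0$. Taking $\varphi$ to be a small constant shows that the total masses are tight. Hence $M_r^\pm$ converges in probability to a finite measure $M^\pm$. For all bounded Borel $\varphi_\pm\ge0$,
$$\big|\mathbb Ee^{-M^+(\varphi_+)-M^-(\varphi_-)}-\mathbb Ee^{-\tilde M^+(\varphi_+)-\tilde M^-(\varphi_-)}\big|\le C\epsilon^{1/4}.\tag{5.15}$$

Put $M=M^++M^-$. We apply (5.15) with three choices of $\varphi_+=\varphi_-=\varphi$, and each time we let $\epsilon\to0$ last.

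- Large multiples of the indicator of an interval show that $M$ has full support.
- The choice $\varphi=r^{-1}\mathbf 1_{[x,x+r]}$ and Theorem 2.5(4) show that $M([x,x+r])/r\to0$ in probability for each $x$. By Lebesgue's differentiation theorem and Fubini's theorem, $M$ is singular.
- Let $\varphi$ equal $0$ or $2$ with probability $1/2$, independently on the intervals of a partition whose mesh tends to $0$. The average of $e^{-M(\varphi)}$ over $\varphi$ tends to $e^{-M(\overline\Theta)}\prod_x\cosh M(\{x\})$. For $\tilde M^++\tilde M^-$ the product equals $1$. Comparison with $\varphi=1$ shows that $M$ has no atoms.

Thus $\nu=M/M(\overline\Theta)$ is the limit in the theorem, and it has the stated properties.

**Step 4: the maximizer.** The covariances of $Y_n$ and $\tilde Y_n$ differ by the function in (5.14) plus $O(t^{-2})$. Since $\log\#\Theta_n=O(t)$, Lemma 2.2 applies to $(Y_n,-Y_n)$ and $(\tilde Y_n,-\tilde Y_n)$ for large $n$. The constants $z_n$ of Proposition 5.5 do not depend on $\epsilon$. That proposition and (5.15) therefore give, for deterministic continuous $f^\pm$,
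$$\mathbb P\Big(\max_\varepsilon\max_{\Theta_n}(\varepsilon Y_n+f^\varepsilon)\le z_n\Big)\to\mathbb E\exp\Big(-\sum_\varepsilon\int e^{\sqrt2f^\varepsilon}dM^\varepsilon\Big).\tag{5.16}$$

The shift $W^2\mapsto W^2+\psi$ adds $e^\psi+o(1)$ to $Y_n$, uniformly, and it multiplies $M^\pm$ by $e^{\pm\sqrt2e^\psi}$. Apply (5.16) to $f^\varepsilon+\varepsilon e^\psi$. By the remark at the start of Section 5.3, the indicator of the event in (5.16) converges weakly in $L^2$ to the exponential on the right. As $M$ is atomless, this extends to step functions $f^\pm$ by monotonicity.

Split the line into two intervals $J_1,J_2$ at a point of $\Theta$. We have shown that the pair $(\max_{\Theta_n\cap J_i}|Y_n|-z_n)_{i=1,2}$ converges stably to the law with distribution function
$$\prod_{i=1,2}\exp\big(-M(J_i)e^{-\sqrt2u_i}\big).$$
Under this law there are no ties, and the first coordinate is the larger with probability $M(J_1)/M(\overline\Theta)=\nu(J_1)$.

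By Lemma 5.3(d), the two denominators perturb these maxima by $o_p(1)$. By Lemma 5.3(e), $|Y_n|\le(1+o_p(1))t$ at the exceptional points, whereas $z_n\ge(\sqrt2-o(1))t$. Hence $\hat\theta_n$ converges stably to $\nu$. Integrating over $\mathcal A$ completes the proof. ∎

## 6. Examples

### 6.1. Two independent fractional Black–Scholes prices

Let $S^l_t=S_0^l\exp(\mu_lt+\sigma_lB^l_t)$ and $X^l=\log S^l$. Linear functions belong to the Cameron–Martin space of fBM on $[0,1]$ (Norros, Valkeila and Virtamo, 1999). So Assumption 3.1 holds on $[0,1]$ under an equivalent probability measure. Almost sure convergence and stable convergence are preserved by such a change of measure. Theorem 4.2 therefore applies, with $Z$ computed from the paths $X^l/\sigma_l$. If both prices have Hurst parameter $H$, a stable spurious lag appears exactly when $H>3/4$.

### 6.2. Comparing two sampling frequencies

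Let $\hat\theta_n$ and $\hat\theta'_{n'}$ be computed from the same paths, with any two of our schemes and grids. If $h>0$, then almost surely
$$\hat\theta_n-\hat\theta'_{n'}=o\big((n\wedge n')^{-1+\epsilon}\big).$$
Agreement of the two estimates is then no evidence of dependence.

If $h\le0$, let $n'\to\infty$ and then $n\to\infty$. By stable convergence, the pair tends in law to two independent uniform points when $h<0$. When $h=0$, it tends to two conditionally independent draws from the same $\nu$.

### 6.3. The height of the peak

By Lemma 5.3(d), $\mathcal U_n=(\omega/c_*+o(1))\,n^{(h\vee0)-1/2}\,Y_n$. The lower bounds of Section 5, together with a Gaussian union bound when $h\le0$, give the exact order of $|\mathcal U_n(\hat\theta_n)|$ in probability.

| Hurst parameters | Limit of $\hat\theta_n$ | Order of the peak |
|---|---|---|
| $H_1+H_2<3/2$ | uniform on $\Theta$ | $n^{-1/2}(\log n)^{1/2}$ |
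| $H_1+H_2=3/2$ | a draw from $\nu$ | $n^{-1/2}\log n$ |
| $H_1+H_2>3/2$ | the random lag $\theta^*$ | $n^{H_1+H_2-2}$ |

A test that rejects independence above a threshold of order $(\log n/n)^{1/2}$, as is appropriate for Brownian motions, therefore has size tending to one when $H_1+H_2\ge3/2$. However, the peak tends to zero in all three cases, while Chiba showed that it stays bounded away from zero when $\rho\ne0$. Its height thus still distinguishes a real lag from a spurious one asymptotically.

## References

- Aïdékon, E. (2013). Convergence in law of the minimum of a branching random walk. *Ann. Probab.* 41.
- Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* 17.
- Biskup, M. and Louidor, O. (2016). Extreme local extrema of two-dimensional discrete Gaussian free field. *Comm. Math. Phys.* 345.
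- Bramson, M., Ding, J. and Zeitouni, O. (2016). Convergence in law of the maximum of the two-dimensional discrete Gaussian free field. *Comm. Pure Appl. Math.* 69.
- Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45.
- Chiba, K. (2019). Estimation of the lead-lag parameter between two stochastic processes driven by fractional Brownian motions. *Stat. Inference Stoch. Process.* 22. arXiv:1705.10466.
- Ding, J., Roy, R. and Zeitouni, O. (2017). Convergence of the centered maximum of log-correlated Gaussian fields. *Ann. Probab.* 45. arXiv:1503.04588.
- Duplantier, B., Rhodes, R., Sheffield, S. and Vargas, V. (2014). Critical Gaussian multiplicative chaos: convergence of the derivative martingale. *Ann. Probab.* 42.
- Hoffmann, M., Rosenbaum, M. and Yoshida, N. (2013). Estimation of the lead-lag parameter from non-synchronous data. *Bernoulli* 19.
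- Horváth, L. and Kokoszka, P. (2008). Sample autocovariances of long-memory time series. *Bernoulli* 14.
- Junnila, J., Saksman, E. and Webb, C. (2019). Decompositions of log-correlated fields with applications. *Ann. Appl. Probab.* 29.
- Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18.
- Koike, Y. (2019). Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data. *Ann. Statist.* 47.
- Lacoin, H. (2024). Critical Gaussian multiplicative chaos revisited. *Ann. Inst. Henri Poincaré Probab. Stat.* 60. arXiv:2209.06683.
- Madaule, T. (2015). Maximum of a log-correlated Gaussian field. *Ann. Inst. Henri Poincaré Probab. Stat.* 51.
- Norros, I., Valkeila, E. and Virtamo, J. (1999). An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions. *Bernoulli* 5.
- Taqqu, M. S. (1975). Weak convergence to fractional Brownian motion and to the Rosenblatt process. *Z. Wahrsch. Verw. Gebiete* 31.
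- Tsay, W.-J. and Chung, C.-F. (2000). The spurious regression of fractionally integrated processes. *J. Econometrics* 96.
- Wu, W. B., Huang, Y. and Zheng, W. (2010). Covariances estimation for long-memory processes. *Adv. in Appl. Probab.* 42.
- Xiao, H. and Wu, W. B. (2014). Portmanteau test and simultaneous inference for serial covariances. *Statist. Sinica* 24.
- Yule, G. U. (1926). Why do we sometimes get nonsense-correlations between time-series? *J. Roy. Statist. Soc.* 89.
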